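\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\extends}{\mathop{\mathsf{extends}}}
\newcommand{\closed}{\mathop{\mathsf{closed}}}
\newcommand{\extra}{\mathop{\mathsf{extra}}}
\newcommand{\andop}{\mathbin{\mathsf{and}}}
\newcommand{\orop}{\mathbin{\mathsf{or}}}
\newcommand{\sh}[1]{\langle\,#1\,\rangle}
\newcommand{\atom}[3]{#1\,\mathsf{@}{#2}^{#3}}
\newcommand{\any}{T_{\mathit{any}}}
\newcommand{\mail}{\mathit{email}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ds}{d^{\circ}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\taumax}{\tau_{\max}}

\begin{document}
\title{Tractable Inheritance Hierarchies for\\ Basic Shape Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tractable Inheritance Hierarchies for Basic Shape Expressions}
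\institute{}
\maketitle

\begin{abstract}
Inheritance in the Shape Expressions language (ShEx) divides the triples of a node among the ancestors of a shape.
We ask for which hierarchies such a division can be found efficiently.
We consider \emph{basic} schemas: a shape is a list of triple constraints with cardinalities, and a restriction constrains the values and the total number of occurrences of each property.
Without inheritance, these schemas can be validated in polynomial time.
For every class of ancestor orders closed under suborders, we prove that validation of basic schemas is polynomial, or polynomially equivalent to Exact Matching in bipartite graphs, or polynomially equivalent to Exact Matching in general graphs, or NP-hard.
Each case has a structural criterion.
In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, such a class admits randomized polynomial-time validation if and only if it has bounded \emph{M\"obius width}, a parameter that we introduce.
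\keywords{RDF \and schemas for graphs \and multiple inheritance \and complexity classification \and exact matching}
\end{abstract}

\section{Introduction}

Shape Expressions (ShEx) is a schema language for RDF, in which a shape describes the triples that leave a node.
Validation is NP-hard in general.
It becomes polynomial when every shape is a list of triple constraints with cardinalities, because matching triples to constraints is then a flow problem~\cite{Staworko15}.

Boneva, Labra Gayo, Prud'hommeaux, Thornton and Waagmeester~\cite{Inh25} gave a semantics to ShEx with multiple inheritance, intended for the next version of the standard.
A child can \emph{extend} its parents with further triples and \emph{restrict} the triples that it inherits.
To validate a node, one has to partition its triples into one part per ancestor, and check every restriction on a union of these parts.
The authors argue that inheritance leaves the worst-case complexity of validation unchanged.
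That comparison is made with a problem that is already NP-hard.
It leaves open the question faced by those who design a schema or implement a validator: if the individual shapes are easy, which uses of multiple inheritance keep validation easy?

We answer this question for \emph{basic} schemas.
Their shapes are lists of triple constraints with cardinalities, and their restrictions constrain the values and the total number of occurrences of each property.
The motivating schema of~\cite{Inh25} is basic, and recursion through references is allowed.
We fix a class $\HH$ of partial orders that is closed under suborders, and require the strict ancestors of every label to form an order in $\HH$.
Theorem~\ref{thm:main} determines the complexity of validation for \emph{every} such class.
If $\HH$ has unbounded M\"obius width, validation is NP-hard.
Otherwise it can be done in randomized polynomial time.
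More precisely, it is then polynomial, or equivalent to Exact Matching in bipartite graphs, or equivalent to Exact Matching in general graphs.

The boundary does not follow the usual measures of a hierarchy.
Stacks of diamonds, in which no three labels are pairwise incomparable, are NP-hard.
On the other hand, take $n$ parents and $n$ children, each child omitting a different parent, and inherit from all the children.
Validation is then polynomial, by a reduction to non-bipartite matching.
The main step of the proof shows that every order of large width contains a long regular configuration, which we call a ladder, and that ladders can simulate exact cover.

Sect.~\ref{sec:example} presents an example and fixes notation, and Sect.~\ref{sec:basic} defines basic schemas.
The width and the classification are in Sect.~\ref{sec:width}, the algorithm in Sect.~\ref{sec:algorithm}, and the lower bounds in Sect.~\ref{sec:lower}.
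Sect.~\ref{sec:discussion} discusses the assumptions and related work.
Complete proofs are given in the appendix.

\section{Motivating example and background}
\label{sec:example}

Let $\any$ hold for all nodes, and let $T_{\mathit{home}}$ and $T_{\mathit{work}}$ hold for two kinds of email addresses.
Consider the schema in Fig.~\ref{fig:example}, where superscripts are cardinalities.
Every label receives its own part of the triples of a node.
A restriction, written after $\andop$, is checked on the union of the parts of the label and of its ancestors.
Thus the parts of \textit{Contact} and \textit{Client} together contain exactly one address, and so do those of \textit{Contact} and \textit{Employee}.

\begin{figure}[t]
\[
\begin{array}{rl}
\mathit{Contact} &\to \extends \_\ \sh{\atom{\mail}{\any}{[0,1]}}\\[2pt]
\mathit{Client} &\to \extends \mathit{Contact}\ \sh{\atom{\mail}{T_{\mathit{home}}}{[0,1]}} \andop \sh{\atom{\mail}{\any}{[1,1]}}\\[2pt]
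\mathit{Employee} &\to \extends \mathit{Contact}\ \sh{\atom{\mail}{T_{\mathit{work}}}{[0,1]}} \andop \sh{\atom{\mail}{\any}{[1,1]}}\\[2pt]
\mathit{Insider} &\to \extends \mathit{Client},\mathit{Employee}\ \closed\sh{\varepsilon}
\end{array}
\]
\caption{A basic schema with a diamond.}
\label{fig:example}
\end{figure}

\textit{Insider} reaches \textit{Contact} along two paths, but there is only one part for \textit{Contact}.
The sizes of the parts of \textit{Contact}, \textit{Client} and \textit{Employee} are therefore $(1,0,0)$ or $(0,1,1)$.
The diamond acts as a switch that ties three decisions together, and many independent switches can encode an NP-hard problem.
Counting diamonds does not give the right criterion, however, because overlapping diamonds need not give independent switches.
Table~\ref{tab:examples} shows the range of possible behaviours.

\begin{table}[t]
\caption{Examples of ancestor orders; $z\prec x$ means that $x$ inherits from $z$, and $i,j\in 1..n$. The last column concerns basic schemas over the class of all these orders, for all $n$, and their suborders.}
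\label{tab:examples}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Name & Order & Width & Validation\\
\midrule
forest & every label has at most one child & $0$ & polynomial\\
complete & $z_i\prec x_j$ for all $i,j$ & $\le 1$ & polynomial\\
crown & $z_i\prec x_j$ for $i\ne j$ & $\le 1$ & polynomial\\
fan & $z_i\prec x_i$ and $z_i\prec c$ & $\le 1$ & equivalent to BEM\\
two crowns & disjoint union of two crowns & $\le 2$ & equivalent to EM\\
forks & $a_i\prec b_i,c_i$ & $n$ & NP-hard\\
stack & $a_i\prec b_i,c_i\prec a_{i+1}$ & $n$ & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Background}
A graph is a finite set of triples $(n,p,o)$, with subject $n$, property $p$ and object $o$.
We write $\mathit{neigh}(n)$ for the set of its triples with subject $n$.
A \emph{typing} is a set of pairs made of a node and a label.
A \emph{node constraint} is a test on a single node.
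We assume that node constraints can be evaluated in polynomial time, and that they include the trivial test and finite sets of values.

An \emph{order} is a finite partially ordered set $(H,\preceq)$, whose elements we call labels.
A label $x$ is a \emph{child} of $z$ if $z\prec x$ and no label lies strictly between them.
A \emph{suborder} is a subset with the induced order.
A class of orders is \emph{hereditary} if it is non-empty and closed under isomorphisms and suborders.

\emph{Exact Matching} (EM)~\cite{PY82} asks, given an undirected graph with red and blue edges and a number $r$, whether some perfect matching has exactly $r$ red edges.
BEM is its restriction to bipartite graphs.
EM can be solved in randomized polynomial time~\cite{MVV87}, and the existence of a perfect matching can be decided in polynomial time~\cite{Edmonds65}.
Reductions and equivalences are polynomial-time Turing reductions, although all our lower bounds use many-one reductions.

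\section{Basic schemas}
\label{sec:basic}

We recall the part of the language of~\cite{Inh25} that we need.
A schema gives a definition to each of its labels, which are either \emph{simple} or \emph{extendable}; some extendable labels are declared abstract.
All schemas are well-defined in the sense of~\cite{Inh25}: the extension hierarchy is acyclic, and no recursion goes through a negation or an $\extra$ property.
We write cardinalities explicitly.
They may be in binary for the upper bounds, and in unary for the lower bounds.

\begin{definition}[basic schema]
An \emph{atom} has the form $\atom{p}{z}{[l,u]}$, where $p$ is a property, $z$ is a label, and $0\le l\le u\le\infty$.
A \emph{flat expression} is a list $a_1;\ldots;a_k$ of atoms, written $\varepsilon$ if $k=0$.
A \emph{flat shape} has the form $[\closed]\,[\extra P]\,\sh{e}$, where $e$ is a flat expression, $P$ is a set of properties, and brackets denote optional parts.

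A \emph{basic restriction} is a possibly empty conjunction of node constraints and flat shapes, where each shape has no $\extra$ and at most one atom per property.
A schema is \emph{basic} if
\begin{itemize}
\item every simple label is defined by a Boolean combination of node constraints and flat shapes;
\item every extendable label $x$ is defined as $\extends X\;h_x \andop r_x$, where $X$ is a set of extendable labels, $h_x$ is a flat shape, and $r_x$ is a basic restriction.
\end{itemize}
\end{definition}

The shape $h_x$ may repeat a property.
We write $z\preceq x$, and call $z$ an \emph{ancestor} of $x$, if $z=x$ or $z$ is an ancestor of a member of $X$.

Satisfaction is defined under a typing $\tau$.
A triple $(n,p,o)$ \emph{matches} $\atom{p}{z}{[l,u]}$ if $(o,z)\in\tau$.
A set $M\subseteq\mathit{neigh}(n)$ satisfies a flat expression if its triples can be distributed among the atoms so that each atom receives between $l$ and $u$ triples, all matching it.
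A flat shape \emph{tolerates} the properties in $P$ and, unless it is closed, those that do not occur in $e$.
The set $M$ satisfies the shape if its triples that match some atom satisfy $e$, and all its other triples have tolerated properties.
Node constraints are evaluated on $n$.

A node $n$ satisfies the definition of a simple label if $\mathit{neigh}(n)$ does.
It satisfies the definition of an extendable label $x$ if $\mathit{neigh}(n)$ is the disjoint union of sets $M_z$, for $z\preceq x$, such that (see~\cite[Table~3]{Inh25}):
\begin{itemize}
\item $M_x$ satisfies $h_x$, and $M_z$ satisfies the flat expression of $h_z$ for every $z\prec x$;
\item $\bigcup_{z'\preceq z}M_{z'}$ satisfies $r_z$ for every $z\preceq x$.
\end{itemize}

\emph{Validation} asks, given a schema, a graph and a typing, whether the typing is included in the maximal typing $\taumax$.
The latter is computed by the refinement algorithm~\cite{Boneva17,Inh25}.
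For each stratum of the schema in turn, it starts from all pairs $(n,z)$, and repeatedly deletes those for which $n$ fails the definition of $z$ (for abstract $z$, the definitions of all its non-abstract descendants).
This takes polynomially many satisfaction tests.

\begin{definition}[ancestry]
The \emph{ancestry} of an extendable label $x$ is the set $\{z\mid z\prec x\}$, ordered by $\preceq$.
For a class $\HH$ of orders, $\Val(\HH)$ is the validation problem for the basic schemas in which all ancestries belong to $\HH$.
\end{definition}

\begin{example}
In Fig.~\ref{fig:example}, the ancestry of \textit{Insider} is a single fork.
Single inheritance means that all ancestries are chains.
\end{example}

In a basic schema, different properties do not interact.
What remains for one property is the following problem.

\begin{definition}[assignment problem]
An \emph{instance over} an order $H$ consists of a set of \emph{items}, a set of \emph{slots}, and an interval $J_x$ for every $x\in H$.
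Each slot has an interval and a set of admissible items, and is either \emph{free} or owned by a label of $H$.
A \emph{solution} sends every item to a slot that admits it, so that the number of items in each slot lies in its interval, and
\[
\textstyle\sum_{z\preceq x} m(z)\in J_x \qquad\text{for every } x\in H,
\]
where the \emph{load} $m(z)$ is the number of items in the slots of $z$.
The instance is \emph{plain} if it has one slot per label and no free slot.
\end{definition}

\begin{lemma}
\label{lem:assignment}
Let $\HH$ be hereditary.
Then $\Val(\HH)$ reduces to the assignment problem over $\HH$.
Conversely, plain instances over $\HH$ reduce to $\Val(\HH)$, using schemas with one property and without negation or recursive references.
\end{lemma}

\section{Classification of hierarchies}
\label{sec:width}

\subsection{M\"obius width}

Let $H$ be an order.
For $z\in H$, let $\one_z$, $d_z$ and $\ds_z$ be the indicator vectors in $\ZZ^H$ of the sets $\{z\}$, $\{x\mid z\preceq x\}$ and $\{x\mid z\prec x\}$, respectively.
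Let $\zeta$ be the linear map with $\zeta\one_z=d_z$.
Then $(\zeta m)(x)=\sum_{z\preceq x}m(z)$ is the quantity that the restriction of $x$ constrains.

We use $<$ for a linear order that extends $\prec$.
With respect to it, $\zeta$ is triangular with ones on the diagonal, so it is invertible over $\ZZ$.
Moreover,
\begin{equation}
\label{eq:first}
\text{the first label where $m$ is non-zero is the first where $\zeta m$ is non-zero.}
\end{equation}
The entries of $\zeta^{-1}$ are the values of the M\"obius function of $H$~\cite{Rota64}.

If $z$ has a single child $x$, then $\ds_z=d_x$.
The width counts the corrections needed to obtain such an identity, up to sign, for all labels.

\begin{definition}[description, M\"obius width]
A \emph{description} of $H$ gives to every label $z$ an \emph{offset} $\varphi_z\in\ZZ^H$, a \emph{sign} $\sigma_z\in\{-1,0,1\}$ and a label $f(z)$, such that
\[
\ds_z=\varphi_z+\sigma_z\, d_{f(z)}.
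\]
The \emph{(M\"obius) width} of $H$ is the least number of distinct non-zero offsets in a description of $H$.
\end{definition}

Put $\nu_z=\zeta^{-1}\ds_z$.
A vector $\varphi$ is a possible offset for $z$ exactly when $\zeta^{-1}\varphi$ is at $\ell_1$-distance at most $1$ from $\nu_z$.
Hence $z$ and $z'$ have a common possible offset if and only if $\|\nu_z-\nu_{z'}\|_1\le 2$.

\begin{example}
\label{ex:width}
Consider Table~\ref{tab:examples}, and let $\varphi=\sum_j\one_{x_j}$.
We have $\ds_{z_i}=\varphi$ in the complete order, $\ds_{z_i}=\varphi-d_{x_i}$ in the crown, and $\ds_{z_i}=d_c+d_{x_i}$ in the fan.
The same descriptions work in suborders, with sign $0$ when $x_i$ is removed.
For the forks, $\nu_{a_i}=\one_{b_i}+\one_{c_i}$, and for the stack, $\nu_{a_i}=\one_{b_i}+\one_{c_i}-\one_{a_{i+1}}$.
In these two cases every $a_i$ needs its own non-zero offset.
\end{example}

\subsection{The four cases}

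Among classes of bounded width, the complexity depends on the offsets that are shared by many labels with a non-zero sign.

\begin{definition}[bundle]
A \emph{bundle} of size $n$, with offset $\varphi\ne0$ and sign $\sigma\in\{-1,1\}$, is a family of pairs of labels $(z_i,x_i)$, $i\in1..n$, such that the $x_i$ are distinct and $\ds_{z_i}=\varphi+\sigma d_{x_i}$ for all $i$.
A \emph{double bundle} of size $n$ consists of a negative bundle of size $n$ and a second bundle of size $n$ with a different sign or a different offset.
\end{definition}

\begin{example}
A fan has a positive bundle, a crown has a negative bundle, and two crowns have a double bundle.
\end{example}

A class \emph{has large} bundles of some kind if, for every $n$, one of its members has such a bundle of size $n$.

\begin{theorem}
\label{thm:main}
Let $\HH$ be a hereditary class of orders.
If $\HH$ has unbounded M\"obius width, then the validation problem $\Val(\HH)$ for basic schemas is NP-hard.
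If $\HH$ has bounded M\"obius width, then $\Val(\HH)$ is
\begin{enumerate}
\item equivalent to EM, if $\HH$ has large double bundles;
\item equivalent to BEM, if $\HH$ has large positive bundles but no large double bundles;
\item solvable in polynomial time otherwise.
\end{enumerate}
\end{theorem}

Using the randomized algorithm for EM with a reduced error probability, we obtain a dichotomy.

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
For a hereditary class $\HH$, the problem $\Val(\HH)$ is in $\mathrm{BPP}$ if and only if $\HH$ has bounded M\"obius width.
\end{corollary}

\section{Validation algorithm}
\label{sec:algorithm}

The algorithm takes the cumulated loads $y=\zeta m$ as unknowns, so that restrictions become bounds on single variables.
A description gives
\begin{equation}
\label{eq:unit}
\one_z=d_z-\ds_z=\zeta(\one_z-\sigma_z\one_{f(z)})-\varphi_z .
\end{equation}
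Call \emph{group} a maximal set $g$ of labels with the same offset $\varphi_g$ and the same sign, and put $S_g=\sum_{z\in g}y(z)$.
By~\eqref{eq:unit}, the equation $y=\zeta m$ is equivalent to
\begin{equation}
\label{eq:inversion}
m=\sum_{z}y(z)\,(\one_z-\sigma_z\one_{f(z)})-\sum_g S_g\,\zeta^{-1}\varphi_g .
\end{equation}
When there are few groups, we can try all values of the sums $S_g$.
Each $y(z)$ then occurs in at most two coordinates of~\eqref{eq:inversion}, and behaves like an edge in a matching problem.
It remains to ensure that the sums have the chosen values.
This is difficult only for the \emph{active} groups, those whose offset and sign are both non-zero.
Every negative group is active, since $\ds_z$ has no negative entry.

\begin{proposition}
\label{prop:algorithm}
Fix $k$.
Given a description of $H$ with at most $k$ non-zero offsets, the assignment problem over $H$
\begin{enumerate}
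\item reduces to EM;
\item reduces to BEM if no group is negative;
\item can be solved in polynomial time if there is no active group, or if there is just one and it is negative.
\end{enumerate}
\end{proposition}

\begin{example}
Suppose that at most $k$ labels of $H$ have several children.
Give each of them the offset $\ds_z$ and the sign $0$, and give all other labels the offset $0$.
No group is active, so the third case applies.
By Example~\ref{ex:width}, it also applies to complete orders and to crowns, while the second case applies to fans.
\end{example}

\section{Lower bounds}
\label{sec:lower}

Large width is a global property, and the M\"obius function changes when labels are removed.
For a reduction we need a witness that survives in small suborders.

\begin{definition}[ladder]
A \emph{ladder} of length $n$ in $H$ consists of a linear extension $<$, a vector $\psi\in\ZZ^H$, numbers $\alpha\in\{\pm1\}$ and $\beta\in\{\pm1,\pm2,\pm3\}$, and $3n$ distinct labels $a_i<b_i<c_i$, $i\in1..n$, such that $c_1<\dots<c_n$ and, for every $i$,
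\begin{equation}
\label{eq:ladder}
\ds_{a_i}-\alpha\,d_{b_i}-\beta\,d_{c_i}\ \text{ agrees with $\psi$ on all labels $x\le c_i$.}
\end{equation}
\end{definition}

\begin{example}
The forks and the stack are ladders with $\psi=0$ and $\alpha=\beta=1$.
In the stack, the agreement in~\eqref{eq:ladder} fails after $c_i$.
\end{example}

\begin{proposition}
\label{prop:ladders}
A class of orders has unbounded M\"obius width if and only if its members contain arbitrarily long ladders.
\end{proposition}

The triples $(a_i,b_i,c_i)$ of a ladder may inherit from one another.
By Ramsey's theorem we can assume that they all do so in the same way.
We then cancel the influence of one triple by means of the next, and obtain independent switches like the one in Sect.~\ref{sec:example}.

\begin{proposition}
\label{prop:hard}
If the members of a hereditary class $\HH$ contain arbitrarily long ladders, then the assignment problem for plain instances over $\HH$ is NP-hard.
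\end{proposition}

The pairs of a bundle give weaker switches, which tie only two decisions together.
Their common offset lets us prescribe how many of them are on.

\begin{proposition}
\label{prop:bundles}
Let $\HH$ be hereditary.
If $\HH$ has large positive bundles, then BEM reduces to the assignment problem for plain instances over $\HH$.
If $\HH$ has large double bundles, then EM does.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

\subsubsection{Choice of the fragment}
With arbitrary triple expressions, validation is NP-hard without any inheritance~\cite{Staworko15}.
The first two statements below explain our conditions on restrictions: without either of them, even orders of width $0$ are hard.
The third shows that the degree of the polynomial in Proposition~\ref{prop:algorithm} should be expected to grow with $k$.

\begin{proposition}
\label{prop:limits}
\begin{enumerate}
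\item If a shape in a restriction may repeat a property, then validation is NP-hard with two extendable labels.
\item If restrictions may use $\orop$, then validation is NP-hard when all ancestries are antichains.
\item Validation of basic schemas is W[1]-hard, when parameterized by the largest width of an ancestry.
\end{enumerate}
\end{proposition}

\subsubsection{Limitations}
The lower bounds of Theorem~\ref{thm:main} need the class to be hereditary.
This excludes classes in which hard configurations occur only inside much larger orders.
The assumption is natural for schemas, since a label with the expression $\varepsilon$ and no restriction behaves as if it had been removed.
The schema is part of the input throughout.
We do not claim that the three cases of bounded width differ in complexity: all of them are polynomial exactly if EM is.

\subsubsection{Inheritance in SHACL}
The possibility of an inheritance mechanism for SHACL is raised in~\cite{Inh25}.
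A shape with a single atom corresponds to a SHACL property shape with a minimum count, a maximum count and a constraint on all values.
Apart from one closed empty shape, the lower bounds of Theorem~\ref{thm:main} use nothing else.
They would therefore apply to any such mechanism that divides triples among ancestors by the same rule.

\subsubsection{Related work}
The semantics of ShEx with stratified negation is from~\cite{Boneva17}, and that of inheritance from~\cite{Inh25}.
Tractable fragments without inheritance were identified in~\cite{Staworko15}.
A recent account of the complexity of recursive ShEx and SHACL, also without inheritance, is~\cite{Common26}.
The form of our question follows the structural classification of conjunctive queries by Grohe~\cite{Grohe07}, where the structure of an instance is restricted and the rest is arbitrary.

Assignment under quotas on sets of places is well studied.
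Nested quotas lead to flow problems, as in the bihierarchies of Budish et al.~\cite{Budish13}.
This is the idea behind our case of width $0$.
For stable matchings, Bir\'o et al.~\cite{Biro10} contrast nested quotas with overlapping ones, which are NP-hard.
These works do not classify the families of overlaps that remain tractable.

The matching step of our algorithm is not new.
Integer programs in which every column has $\ell_1$-norm at most two are solved by Edmonds and Johnson~\cite{EJ70}, our gadget follows Tutte~\cite{Tutte54}, and the passage from weights to colours is standard for EM~\cite{PY82}.
The closest algorithmic work is that of Lassota and Ligthart~\cite{LL25}.
They give a randomized polynomial algorithm for such programs with a fixed number of additional rows encoded in unary, and prove W[1]-hardness in that number.
Our contribution is to identify, through M\"obius inversion, the hierarchies that lead to such programs, and to prove that all other hereditary classes are NP-hard.

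\subsubsection{Conclusions}
For basic schemas and hereditary classes of ancestries, the M\"obius width separates randomized polynomial validation from NP-hard validation, and bundles tell when Exact Matching is needed.
A standard or a validator can guarantee polynomial time for basic schemas by bounding the number of labels with several children in each ancestry.
Theorem~\ref{thm:main} shows how far this guarantee can be relaxed.

\appendix
\section*{Appendix}

\subsubsection{Proof of Lemma~\ref{lem:assignment}}
By the refinement algorithm, it suffices to decide whether a node $n$ satisfies a definition under a given typing.
A basic restriction holds for a set $M$ if and only if its node constraints hold for $n$, every triple of $M$ passes an individual test, and for every property $p$ the number of $p$-triples in $M$ lies in some interval.
The individual test requires, for each shape of the restriction, that the triple match the atom with its property if there is one, and that there be one if the shape is closed.

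Let $x$ be extendable, with ancestry $H$.
We check directly $r_x$ on $\mathit{neigh}(n)$, and the node constraints of $r_z$ for $z\in H$.
For every property $p$ of the graph or the schema, we build an instance over $H$ whose items are the $p$-triples of $n$.
\begin{itemize}
\item Every $p$-atom of $h_z$, for $z\in H$, gives a slot owned by $z$, with the interval of the atom.
It admits the triples that match the atom and pass the individual test of $r_{z'}$ for all $z'\in H$ with $z\preceq z'$.
\item Every $p$-atom of $h_x$ gives a free slot with its interval, which admits the matching triples.
If $h_x$ tolerates $p$, a further free slot with interval $[0,\infty]$ admits the triples that match no atom of $h_x$.
\item $J_z$ is the interval that $r_z$ imposes on $p$.
\end{itemize}
The required sets $M_z$ exist if and only if all these instances have solutions.
A flat shape in the definition of a simple label is treated like $h_x$, with $H$ empty.

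Conversely, take a plain instance over $H\in\HH$, with at least one item.
Let the slot of $z$ have interval $I_z$, and let the simple label $T_z$ be defined by its set of admissible items.
The graph has a triple $(n,p,i)$ for every item $i$.
The schema has the rules
\[
z\to\extends\,\{z'\mid z'\prec z\}\ \sh{\atom{p}{T_z}{I_z}}\andop\sh{\atom{p}{\any}{J_z}}
\qquad(z\in H)
\]
and $\mathit{top}\to\extends H\ \closed\sh{\varepsilon}$.
All ancestries are suborders of $H$, and $(n,\mathit{top})\in\taumax$ if and only if the instance has a solution.
\qed

\subsubsection{Proof of Proposition~\ref{prop:algorithm}}
Give the free slots to a new label that is incomparable with all others, with offset $0$, sign $0$ and interval $[0,\infty]$.
Extend the other offsets by $0$.
Let $N$ be the number of items.
The integer unknowns are $a_{i,s}\in[0,1]$ for every slot $s$ and item $i$ that it admits, the number $c_s$ of items in $s$, and the $y(z)$.
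The last two kinds range over their prescribed intervals intersected with $[0,N]$; we reject if one of these is empty.

Try all values $S_g\in 0..N|H|$ for all groups except the one with offset $0$ and sign $1$, whose sum does not contribute to~\eqref{eq:inversion}.
There are at most $3(k+1)$ groups, hence polynomially many choices.
By~\eqref{eq:inversion}, the instance has a solution if and only if, for some choice, the unknowns can satisfy the \emph{main equations}
\begin{align*}
-\textstyle\sum_s a_{i,s}&=-1 &&\text{for items } i,\\
\textstyle\sum_i a_{i,s}-c_s&=0 &&\text{for slots } s,\\
\textstyle\sum_{s\text{ of }x}c_s-y(x)+\sum_{f(z)=x}\sigma_z y(z)&=-\textstyle\sum_g S_g\,(\zeta^{-1}\varphi_g)(x) &&\text{for labels } x,\\
\textstyle\sum_{z\in g}y(z)&=S_g &&\text{for $g$ of sign } 0,
\end{align*}
together with the \emph{side equations} $\sum_{z\in g}y(z)=S_g$ for the active groups $g$.
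The right-hand sides are computable in polynomial time.
Every unknown has exactly two occurrences in the main equations, each with coefficient $\pm1$; we keep them apart if they fall in the same equation.
The two signs are opposite, except for $y(z)$ with $\sigma_z=-1$, where both are negative.

Write every unknown as its lower bound plus a sum of at most $N$ Boolean variables.
Associate the literal $t$ with a positive occurrence of a Boolean variable $t$, and the literal $1-t$ with a negative occurrence.
Each main equation now says that exactly $b$ of its literals are true, for some integer $b$.
Discard the choice if $b$ is negative or exceeds the number of literals.

Build a graph with $b$ vertices for the equation and one vertex for each of its literal occurrences, adjacent to these $b$ vertices.
If the two occurrences of a variable have equal signs, join their vertices by an edge.
Otherwise, add a new vertex adjacent to just these two.
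Read a literal as true when its vertex is matched to a vertex of its equation.
Then every perfect matching gives a solution of the main equations, and every solution arises in this way.
If no group is negative, the graph is bipartite, with the literal occurrences on one side.

If there is no active group, it remains to test for a perfect matching.
If the only active group $g$ is negative, the sum of all main equations has left-hand side $-2\sum_{z\in g}y(z)$.
So the main equations either imply the side equation or contradict it, and we can tell which from their right-hand sides.
This proves the third statement.

In general, let $g_0,g_1,\ldots$ be the active groups.
Let $E_j$ consist of the edges that join vertices of equations to the literals coming from the terms $-y(x)$, for $x\in g_j$.
These sets are disjoint, and the side equation of $g_j$ prescribes the number $n_j$ of matching edges in $E_j$.
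Let $K$ be one more than the number of edges, and discard the choice unless $0\le n_j<K$ for all $j$.
Replace every edge of $E_j$ by a path of $2K^j-1$ edges, and colour its odd-numbered edges red.
All other edges are blue.
A perfect matching uses either all the red edges of such a path, which corresponds to using the original edge, or none.
So the side equations hold exactly when the matching has $\sum_j n_jK^j$ red edges.
The graph has polynomial size for fixed $k$, and paths of odd length preserve bipartiteness.
This proves the first two statements.
\qed

\subsubsection{Proof of Proposition~\ref{prop:ladders}}
We first show, in three steps, that large width yields a long ladder.
Call a set of labels \emph{separated} if no two of them have a common possible offset, that is, if their vectors $\nu_z$ are at pairwise distance at least $3$.

\smallskip\noindent
\textit{Step 1: if $H$ has no separated set of size $r$, its width is at most $4r^2$.}
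Take a maximal separated set $Z$.
Every $\nu_z$ is at distance at most $2$ from $\nu_a$ for some $a\in Z$.
Fix $a\in Z$.
Among the labels $z$ with $\|\nu_z-\nu_a\|_1=2$, take a maximal family for which the vectors $\nu_z-\nu_a$ have pairwise disjoint supports.
Its pairwise distances are $4$, so it has fewer than $r$ members, and the union $U$ of these supports has at most $2(r-1)$ elements.
By maximality, the support of every $\nu_z-\nu_a$ of norm $2$ meets $U$.
Hence every $\nu_z$ within distance $2$ of $\nu_a$ is within distance $1$ of $\nu_a$ or of some $\nu_a\pm\one_x$ with $x\in U$.
These are at most $4r$ points for each $a$.
Their images under $\zeta$ provide offsets for all labels.

\smallskip\noindent
\textit{Step 2: first differences.}
Fix a linear extension $<$.
Let $\mathcal F_0$ be a set of at least $4^r$ vectors with entries in $\{-1,0,1,2\}$.
We claim that there are $f_1,\ldots,f_r,\varphi\in\mathcal F_0$ and labels $q_1<\dots<q_r$ such that $q_i$ is the first label where $f_i$ differs from $\varphi$.
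Indeed, let $q_i$ be the first label where the members of $\mathcal F_{i-1}$ do not all agree.
Let $\mathcal F_i$ consist of those that take a fixed most frequent value there, and let $f_i$ be one of the others.
Then $|\mathcal F_i|\ge4^{r-i}$, and any $\varphi\in\mathcal F_r$ will do.

\smallskip\noindent
\textit{Step 3: the ladder.}
If the width is large, Step~1 gives a large separated set.
The vectors $\ds_z$ of its members are distinct, because $\ds_z$ is a possible offset for $z$.
By Step~2 there are many members $a_i$, distinct labels $b_i$, and a $0/1$ vector $\varphi$, such that $\ds_{a_i}$ first differs from $\varphi$ at $b_i$.
The vector $\ds_{a_i}$ vanishes on all labels $x\le a_i$.
So if $b_i\le a_i$, then $b_i$ is the first label where $\varphi$ is non-zero.
This happens for at most one $i$, which we discard.

Put $\alpha_i=\ds_{a_i}(b_i)-\varphi(b_i)\in\{\pm1\}$ and $f_i=\ds_{a_i}-\alpha_i d_{b_i}$.
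Then $f_i$ agrees with $\varphi$ on all labels $x\le b_i$.
The $f_i$ have entries in $\{-1,0,1,2\}$, and they are distinct because $f_i$ is a possible offset for $a_i$.
Apply Step~2 to them.
We keep many indices, and obtain a vector $\psi$ and distinct labels $c_i$ such that $f_i$ first differs from $\psi$ at $c_i$.
If $c_i\le b_i$, then $c_i$ is the first label where $\varphi$ differs from $\psi$; again we discard at most one index.
With $\beta_i=f_i(c_i)-\psi(c_i)\in\{\pm1,\pm2,\pm3\}$, the vector $f_i-\beta_i d_{c_i}$ agrees with $\psi$ on all labels $x\le c_i$.

The $a_i$ are distinct, and so are the $b_i$ and the $c_i$.
Each triple therefore meets at most six others, and we can keep a seventh of the triples so that they are disjoint.
Keep a twelfth of those so that $(\alpha_i,\beta_i)$ is constant, and number them by increasing $c_i$.
This is a ladder, whose length tends to infinity with the width.

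\smallskip\noindent
\textit{Converse.}
Take a ladder of length $n$, and put $\rho=\zeta^{-1}\psi$.
By~\eqref{eq:first} and~\eqref{eq:ladder}, $\nu_{a_i}$ agrees with $\rho+\alpha\one_{b_i}+\beta\one_{c_i}$ on all labels $x\le c_i$.
So $\nu_{a_i}$ differs from $\rho$ at both $b_i$ and $c_i$, whereas $\nu_{a_j}$ agrees with $\rho$ there for $j>i$.
In particular, the $\nu_{a_i}$ are distinct.
Suppose that an integer vector $\nu$ is within distance $1$ of $\nu_{a_i}$, $\nu_{a_j}$ and $\nu_{a_l}$, where $i<j<l$.
Then $\nu$ differs from $\rho$ at $b_i$ or at $c_i$.
Both $\nu_{a_j}$ and $\nu_{a_l}$ agree with $\rho$ at that label, hence with $\nu$ at all other labels.
So they are equal, a contradiction.
Thus an offset serves at most two of the $a_i$, and the width is at least $n/2-1$.
\qed

\subsubsection{Two tools for the reductions}
The \emph{type} of an ordered pair of $s$-tuples of labels records the relations $=$ and $\preceq$ among their $2s$ entries.
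A sequence of tuples is \emph{homogeneous} if all its pairs, taken in increasing order, have the same type.
Suppose that we have arbitrarily long sequences of $s$-tuples in members of a hereditary class $\HH$.
There are finitely many types, so by Ramsey's theorem these sequences have arbitrarily long homogeneous subsequences of one fixed type.
The order induced on the entries of $n\ge2$ such tuples belongs to $\HH$, depends only on the type and on $n$, and can be constructed in time polynomial in $n$.
The type depends only on $\HH$, and is built into the reduction.

Our instances are plain, so we identify a label with its slot.
They use a \emph{reference load} $m^*\ge0$ and a set of \emph{pinned} labels.
We take $J_x=\{(\zeta m^*)(x)\}$ if $x$ is pinned, and $J_x=[0,\infty]$ otherwise.
A load $m$ respects the intervals $J_x$ if and only if $\zeta(m-m^*)$ vanishes on the pinned labels.

\subsubsection{Proof of Proposition~\ref{prop:hard}}
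A subsequence of a ladder is a ladder, and it remains one in the suborder formed by its labels.
We may thus assume that $\HH$ contains arbitrarily long homogeneous ladders, without other labels, with a fixed type and fixed $\alpha,\beta$.

\smallskip\noindent
\textit{Step 1: three matrices.}
Let $m_i\in\ZZ^3$ be the restriction of a vector $m$ to $(a_i,b_i,c_i)$.
By homogeneity there are $3\times3$ matrices $A,B,D$ with entries $0$ and $1$ such that
$(\zeta m)_i=B\sum_{j<i}m_j+Dm_i+A\sum_{j>i}m_j$.
With $E=D-A$ and $F=B-A$, this reads
\begin{equation}
\label{eq:blocks}
\textstyle(\zeta m)_i=A\sum_j m_j+E\,m_i+F\sum_{j<i}m_j .
\end{equation}
Let $w=(1,-\alpha,-\beta)$, and take $i<j$.
On the $i$-th triple, \eqref{eq:ladder} for $i$ gives $Dw=\psi_i+(1,0,0)$, and \eqref{eq:ladder} for $j$ gives $Aw=\psi_i$.
Hence $Ew=(1,0,0)$.
Since $a_i<b_i<c_i<c_j$, the third column of $A$ is zero, $E_{23}=0$ and $E_{33}=1$.
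There are two cases.
\begin{itemize}
\item[(I)] $A_{22}=0$. Then $E_{22}=1$.
\item[(II)] $A_{22}=1$, that is, $b_j\prec b_i$.
Then $E_{22}=0$, and $(Ew)_2=0$ shows that the whole second row of $E$ is zero.
From $b_j<b_i<c_i$ we get $B_{22}=B_{23}=0$, so $F_{22}=-1$ and $F_{23}=0$.
At the label $b_j$, \eqref{eq:ladder} for $i$ and for $j$ gives $(Bw)_2=\psi(b_j)=(Dw)_2=(Aw)_2$.
So $(Fw)_2=0$.
\end{itemize}

\noindent
\textit{Step 2: a rigid vector.}
Let $W$ be the space of all $(u,u')\in\QQ^3\times\QQ^3$ such that
\[
F(u+u')=0,\qquad (Eu)_2=(Eu)_3=0,\qquad\text{and, in case (II),}\quad (Fu)_2=0 .
\]
It contains $(w,-w)$.
The third row of $E$ is linearly independent of the second row of $E$ in case (I), and of the second row of $F$ in case (II).
So $u$ is a multiple of $w$ whenever $(u,u')\in W$.

Among the elements of $W$ with non-zero first half, choose $v$ with minimal support, scaled to have coprime integer entries.
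It has at least three non-zero entries.
Replacing $v$ by $-v$ if necessary, at least two entries are positive.
Every $v'\in W$ whose support is contained in that of $v$ is a multiple of $v$.
Otherwise, subtracting a multiple of $v$ from $v'$ would leave a non-zero vector with zero first half.
A multiple of that vector could cancel an entry of $v$, contradicting minimality.

\smallskip\noindent
\textit{Step 3: switches.}
Take a ladder with triples numbered $0..3N$.
The triples $0,3,\ldots,3N$ are \emph{separators}.
The six labels of the triples $3j-2$ and $3j-1$ form the $j$-th \emph{switch}, and we index them like the entries of $v$.
We pin all labels of the separators, the labels $b_{3j-2}$ and $c_{3j-2}$, and in case (II) also $b_{3j-1}$.

Let $\Delta$ be a vector that vanishes on the separators and equals $(u_j,u'_j)$ on the $j$-th switch.
Then $\zeta\Delta$ vanishes on the pinned labels if and only if
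\begin{equation}
\label{eq:switches}
\textstyle A\sum_j(u_j+u'_j)=0\qquad\text{and}\qquad (u_j,u'_j)\in W\ \text{ for all } j.
\end{equation}
Indeed, by~\eqref{eq:blocks}, separator $0$ expresses the first condition.
Given this, the other separators express $F(u_j+u'_j)=0$ for all $j$.
Given these, $\zeta\Delta$ equals $Eu_j$ on triple $3j-2$, and $Eu'_j+Fu_j$ on triple $3j-1$.
In case (II) the second entry of the latter is $(Fu_j)_2$.

Give each label $x$ of a switch the interval $[0,|v_x|]$, and call $x$ \emph{positive} or \emph{negative} according to the sign of $v_x$.
Let $v^-=\max(-v,0)$ entrywise.
A switch is \emph{off} if its load is $v^-$, and \emph{on} if its load is $v^-+v$.
When it is on, its positive labels are full and its negative labels are empty; when it is off, the reverse holds.
In the reference load every switch will be on or off, and the slots of the separators will have one-point intervals that agree with the reference load.
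For any solution $m$, apply~\eqref{eq:switches} to $\Delta=m-m^*$.
By Step~2, the load of each switch is $v^-+tv$ for some $t\in\QQ$.
The entries of $v$ are coprime, so $t$ is an integer, and the intervals force $t\in\{0,1\}$.
Thus every switch is on or off.

\smallskip\noindent
\textit{Step 4: exact cover.}
Given $3r$ elements and at least $r$ three-element sets, it is NP-hard to decide whether some $r$ of the sets partition the elements~\cite{GJ79}.
The elements become items.
If $v$ has at least three positive entries, we use one switch per set, and let three of its positive labels admit one element of the set each.
Otherwise $v$ has two positive entries and at least one negative entry, and we use two switches per set.
A new \emph{link} item is admitted by one positive label of the first and one negative label of the second.
The three other positive labels admit one element of the set each.

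Add \emph{private} items until every label $x$ of a switch admits exactly $|v_x|$ items.
A full label then takes all the items that it admits.
All private items are also admitted by $a_0$.
In the reference load, the switches of the first $r$ sets are on and the others are off.
The load of $a_0$ is fixed to the number of private items whose labels are empty in this state.
The other labels of separators have load $0$.

In a solution, each link item is taken exactly once, so the two switches of a set are in the same state.
Each element is taken exactly once, so the sets that are on form a partition.
Conversely, given a partition, turn on the switches of its $r$ sets and send the remaining private items to $a_0$.
Their number is the same as in the reference load.
The number of switches that are on is also the same, so $\sum_j(u_j+u'_j)=0$ and~\eqref{eq:switches} holds.
This is a solution.
\qed

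\subsubsection{Proof of Proposition~\ref{prop:bundles}}
Take two large bundles in a member of $\HH$, with offsets $\varphi,\varphi'$ and signs $\sigma,\sigma'$.
For a double bundle we have $\sigma=-1$.
For a single positive bundle we let $\varphi'=\varphi$, and use no pair of the second bundle.

Fix a linear extension.
Let $c$ be the first label where $(\varphi,\varphi')$ is not $(0,0)$.
Let $c'$ be the first label where it is not a multiple of its value at $c$, or $c'=c$ if there is none.
For every non-zero linear combination of $\varphi$ and $\varphi'$, the first label where it is non-zero is $c$ or $c'$.

In a bundle the $z_i$ are distinct, since the $\ds_{z_i}$ are.
So a label lies in at most two pairs of each bundle.
At most one pair of a bundle has $z_i=x_i$, because $z_i$ is then the first label where the offset is non-zero.
We can therefore select greedily many pairs from each bundle so that all their labels are distinct, and different from $c$ and $c'$.
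The identities that define a bundle persist in suborders.
Fix the signs, and apply the Ramsey argument to the tuples $(z_i,x_i,z'_i,x'_i,c,c')$, or $(z_i,x_i,c)$ for a single bundle.
We can then construct in polynomial time a member of $\HH$ that consists of $c$, $c'$ and any required numbers of such pairs.

Give $c,c'$ the interval $[0,0]$ and all other labels the interval $[0,1]$.
Pin all labels except the first components of the pairs.
A pair $(z,x)$ is \emph{in state} $t\in\{0,1\}$ if its load is $(t,t)$ for a negative bundle, and $(t,1-t)$ for a positive bundle.
Let the reference load $m^*$ put every pair in some state, vanish on $c,c'$, and have total equal to the number of items.

\smallskip\noindent
\textit{Claim.}
A load $m$ that respects the intervals of the slots, and has the same total as $m^*$, respects the $J_x$ if and only if every pair is in some state and each bundle has as many pairs in state $1$ as under $m^*$.

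\smallskip
Let $\Delta=m-m^*$, and let $i$ range over all pairs $(z_i,x_i)$ in use, with signs $\sigma_i$.
For numbers $\theta_i$ whose sums over the two bundles are $\Theta$ and $\Theta'$, we have, as in~\eqref{eq:unit},
\begin{equation}
\label{eq:pairs}
\textstyle\zeta\sum_i\theta_i(\one_{z_i}-\sigma_i\one_{x_i})=\sum_i\theta_i\one_{z_i}+\Theta\varphi+\Theta'\varphi' .
\end{equation}
Taking for $\theta_i$ the change of state proves the ``if'' direction.
Conversely, suppose that $\zeta\Delta=\sum_i\theta_i\one_{z_i}$.
The vector $\sum_i\theta_i(\one_{z_i}-\sigma_i\one_{x_i})-\Delta$ vanishes on $c$ and $c'$, and by~\eqref{eq:pairs} its image under $\zeta$ is $\Theta\varphi+\Theta'\varphi'$.
By~\eqref{eq:first} and the choice of $c,c'$, both vectors are zero.
In particular, every pair is in some state.
For a single bundle, $\Theta\varphi=0$ gives $\Theta=0$.
For a double bundle, equality of the totals gives $2\Theta+(1-\sigma')\Theta'=0$.
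If $\sigma'=1$, then $\Theta=0$, and $\Theta'=0$ because $\varphi'\ne0$.
If $\sigma'=-1$, then $\Theta'=-\Theta$, and $\Theta=0$ because $\varphi\ne\varphi'$.
This proves the claim.

\smallskip
Now take an instance of BEM with sides $U,V$ and target $r$.
We may assume $r\le|U|=|V|$.
The items are the vertices of $U$.
Each vertex of $V$ gets a positive pair $(z,x)$, where $z$ admits its neighbours along red edges and $x$ its neighbours along blue edges.
Put $r$ pairs in state $1$ in $m^*$.
By the claim, solutions correspond to perfect matchings with $r$ red edges.

For EM, we may assume that the graph has $2n$ vertices, that $r\le n$, and that there are at least $r$ red and $n-r$ blue edges.
The vertices are items.
Each edge $\{u,u'\}$ gets a negative pair $(z,x)$, where $z$ admits $u$ and $x$ admits $u'$.
If both bundles are negative, use the first for the red edges and the second for the blue edges, with $r$ and $n-r$ pairs in state $1$ in $m^*$.
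If the second bundle is positive, use the first for all edges, with $n$ pairs in state $1$.
A red edge then also gets a positive pair $(z',x')$ and a new item.
The label $z'$ admits $u$, while $z$ and $x'$ admit only the new item.
This forces the two pairs of the edge to be in the same state.
Put $r$ positive pairs in state $1$ in $m^*$.
In both cases the total of $m^*$ is the number of items, and by the claim, solutions correspond to perfect matchings with $r$ red edges.
\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
The lower bounds follow from Lemma~\ref{lem:assignment} and Propositions~\ref{prop:ladders}, \ref{prop:hard} and~\ref{prop:bundles}.
For the upper bounds, let $\HH$ have width at most $k$, and consider an assignment instance over $H\in\HH$.
Every label has at most $2|H|+1$ possible offsets.
We can thus find a description with at most $k$ non-zero offsets in polynomial time, by trying all sets of at most $k$ candidates.
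The first statement of Proposition~\ref{prop:algorithm} settles case~1.

In cases~2 and~3, fix $n_0$ such that no member of $\HH$ has a double bundle of size $n_0$ nor, in case~3, a positive bundle of size $n_0$.
If $f$ takes fewer than $n_0$ values on an active group, give each of its labels $z$ the offset $\ds_z$ and the sign $0$.
This adds fewer than $n_0$ offsets per group, so their number remains bounded.
Each remaining active group contains a bundle of size $n_0$.
Consequently, if there is a negative group, it is the only active group, and the third statement of Proposition~\ref{prop:algorithm} applies.
If there is none, the second statement applies in case~2.
In case~3 there is then no active group at all, and the third statement applies.
Lemma~\ref{lem:assignment} concludes the proof.
\qed

\subsubsection{Proof of Proposition~\ref{prop:limits}}
In all three reductions the graph is as in the proof of Lemma~\ref{lem:assignment}.

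1. Take an instance of three-dimensional matching~\cite{GJ79}, with its triples as items.
For an element $a$, let $T_a$ be the set of triples that contain $a$.
For $j\in1..3$, let $e_j$ list the atoms $\atom{p}{T_a}{[1,1]}$ for all elements $a$ of the $j$-th dimension.
Define $x\to\extends\_\,\sh{e_1}\andop\sh{e_2}\andop\sh{e_3}$ and $\mathit{top}\to\extends x\,\sh{\atom{p}{\any}{[0,\infty]}}$.
The possible parts for $x$ are exactly the perfect three-dimensional matchings.

2. Take an instance of exact cover by three-element sets, with the elements as items.
For each set $S$, with $T_S$ defined by $S$, use a label with the definition
\[
\extends\_\,\sh{\atom{p}{T_S}{[0,3]}}\andop\bigl(\sh{\atom{p}{\any}{[0,0]}}\orop\sh{\atom{p}{\any}{[3,3]}}\bigr).
\]
Let $\mathit{top}$ extend all these labels, with the shape $\closed\sh{\varepsilon}$.
The node satisfies $\mathit{top}$ if and only if there is an exact cover.

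3. Bin packing with unary sizes is W[1]-hard in the number $k$ of bins~\cite{JKMS13}.
We build a plain instance.
For each bin $j$, take a label $c_j$ with load $0$, and let $J_{c_j}$ range from $0$ to the capacity.
For each object of size $s$ and each bin $j$, take a sequence of $s$ pairs $(z_l,x_l)$, with $z_l\prec x_l$ and $z_l\prec c_j$.
Their slots have interval $[0,1]$, and $J_{z_l}=[0,\infty]$, $J_{x_l}=\{1\}$.
So the load of a pair is $(t,1-t)$ for some $t\in\{0,1\}$.
For $l<s$, the labels $x_l$ and $z_{l+1}$ admit one item, which no other label admits; thus $t$ is constant along the sequence.
For each object, one more item is admitted by the labels $z_1$ of its $k$ sequences, and $k-1$ more by their labels $x_s$.
Exactly one sequence per object then has $t=1$, and it contributes $s$ to $(\zeta m)(c_j)$.
So the instance has a solution if and only if there is a packing.
The order has width at most $k$, with offsets $d_{c_1},\ldots,d_{c_k}$.
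The other ancestries in the schema of Lemma~\ref{lem:assignment} are antichains, and have width $0$.
\qed

\end{document}
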